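# Hyperspectral Super-Resolution of Random Low-Rank Scenes Without a Multispectral Image: Three Classes of Blur and a Rate-Optimal Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonseparable spatial blurring is usually regarded as an obstacle to tensor-based hyperspectral super-resolution. We show that it can take over the role of the multispectral image, and we determine how accurately. We consider a known kernel, periodic blurring, downsampling by $d$, and $M\times M$ bands whose two spatial subspaces are uniformly random of dimension $L\le cM$. Kernels fall into three classes according to their symmetries. For kernels with no blind frequency, the best relative nuclear-norm error that can be guaranteed with high probability from noiseless data is of order $1$ in the first class, of order $\sqrt{L/M}$ in the second, and zero in the third. One convex program, a nuclear-norm minimization with closed-form weights, attains the last two rates. In the third class it is also rate-optimal under Gaussian noise below the signal level. The constants depend on the kernel and on $d$, but not on $M$ or $L$. Separable kernels belong to the first class. A tilted anisotropic Gaussian kernel of size $\phi\times\phi$ belongs to the first class if $\phi\le d$, to the second if $d<\phi<2d$, and, for algebraic or generic parameters, to the third if $\phi\ge2d$.

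**Index Terms.** Hyperspectral super-resolution, Kronecker decomposition, anisotropic blurring, recoverability, nuclear norm, optimal rates.

## 1 Introduction

Hyperspectral super-resolution (HSR) seeks a super-resolution image (SRI) from a hyperspectral image (HSI) that has been blurred and downsampled. The missing spatial detail is normally supplied by a multispectral image (MSI). Recoverability from such a pair has been proved for the canonical polyadic, Tucker, and block-term models [2]–[4], and recently under endmember variability and misregistration [5], [6].

Much of this theory assumes a separable blur. Wang, Li, Gui, Du, and Fowler [1] removed the assumption by writing the degradation as a sum of Kronecker products. For the resulting generalized tensor formulation (GTF-HSR), they proved that a generic SRI of low Tucker rank is determined by the noiseless HSI and MSI. Their algorithm is nonconvex and has no recovery guarantee.

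In [1], the additional Kronecker terms are a complication to be modeled. Yet each term is also a different view of the same spatial factors, which raises three questions. Which kernels preserve the fine detail of a low-rank scene in the HSI itself? How accurately can that detail be estimated when the scene is not uniquely determined? Can a tractable, noise-tolerant method reach this accuracy?

The nearest results lie outside HSR. Litterio *et al.* [7] showed that motion blur can help super-resolution under sparse priors. Nuclear-norm minimization recovers low-rank matrices from random measurements [8]–[10], but a blur is a fixed operator with a bounded number of parameters. For fixed sampling patterns with a spectral gap, Bhojanapalli and Jain [11] proved recovery from order $ML^2$ entries, which permits ranks only up to order $\sqrt M$. We borrow three ideas from this literature: dual certificates [9], [10], the pairing of a fixed operator with a random signal [12], and weighted nuclear norms [13]. The weights and the certificate needed here are, to our knowledge, new.

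For a known kernel and random spatial subspaces of dimension $L\le cM$, our contributions are as follows.

- We divide kernels into three classes. In the first two, we prove that no estimator can guarantee a relative error of smaller order than $1$ and $\sqrt{L/M}$, respectively.
- For kernels with no blind frequency, we give one convex program that attains the rate $\sqrt{L/M}$ in the second class and is exact in the third. Among these kernels, it is therefore consistent as $L/M\to0$ whenever any estimator is.
- We bound the error of this program under noise and model mismatch. In the third class, the bound for Gaussian noise below the signal level is optimal up to a constant.
- We classify Gaussian kernels, apart from an exceptional set of parameters when $\phi\ge2d$. The four anisotropic degradations simulated in [1] lie in the second class, and the isotropic one lies in the first.

Sec. 2 gives the background. Sec. 3 presents the classification, Sec. 4 the convex program, and Sec. 5 the Gaussian case. Sec. 6 concludes, and the proofs are collected in Sec. 7.

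## 2 Background

### 2.1 Notation

The spectral, Frobenius, and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The Kronecker product is $\otimes$, and the mode-$n$ product is $\times_n$. Pixel indices start at zero.

We fix an integer $d\ge2$ and a nonzero kernel $\Phi\in\mathbb R^{\phi\times\phi}$. The image size is $M=dm\ge2\phi$. The letters $c$ and $C$ denote positive constants that depend only on $\Phi$ and $d$, and they may change from line to line.

### 2.2 Formulations of HSR

Each band $Z\in\mathbb R^{M\times M}$ is degraded to the $m\times m$ matrix
$$
\mathsf D(Z)[i,j]=\sum_{a,b=0}^{\phi-1}\Phi[a,b]\,Z[di+a,dj+b]=\langle\Phi_{ij},Z\rangle .
$$
Indices are taken modulo $M$, and $\Phi_{ij}$ is the kernel placed at position $(di,dj)$. A rank decomposition $\Phi=\sum_{r=1}^Rp_rq_r^T$ gives the Kronecker decomposition of [1],
$$
\mathsf D(Z)=\sum_{r=1}^RP_rZQ_r^T,\qquad (P_ru)[i]=\sum_ap_r[a]\,u[di+a],
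$$
with $Q_r$ defined from $q_r$ in the same way. In particular, $\mathsf D$ and its adjoint $\mathsf D^*$ are bounded in each of the three norms, uniformly in $M$.

GTF-HSR couples this equation with an MSI. We keep only the HSI.

**Definition 2.1 (Single-Image HSR).** *Let $U,V\in\mathbb R^{M\times L}$ have independent $\mathcal N(0,1/M)$ entries, and let $\mathcal Z=\mathcal G\times_1U\times_2V$ with $\mathcal G\in\mathbb R^{L\times L\times S}$. The problem is to estimate each band $Z=UGV^T$ from $X=\mathsf D(Z)$. An estimator is a measurable function $\hat Z(X)$, and its relative error is*
$$
\operatorname{err}=\|\hat Z-Z\|_*/\|Z\|_* .
$$

This is the Tucker model with uniformly random spatial subspaces. The spectral factor is absorbed in the core, and unequal spatial ranks are covered by padding the core with zeros.

### 2.3 AGK

Up to normalization, an anisotropic Gaussian kernel (AGK) is
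$$
\Phi[a,b]=\exp\!\Big(-\tfrac12\big(\Lambda_{11}\bar a^2+2\Lambda_{12}\bar a\bar b+\Lambda_{22}\bar b^2\big)\Big),
$$
where $\bar a=a-\frac{\phi-1}2$, $\bar b=b-\frac{\phi-1}2$, and $\Lambda$ is positive definite. We call it *tilted* if $\Lambda_{12}\ne0$. Otherwise it is separable, as is the isotropic Gaussian kernel (IGK).

## 3 A Classification of Blurring Kernels

### 3.1 Symbols and Symmetries

We first describe the degradation independently of the image size. Let $\mathbb T$ be the unit circle with its uniform probability measure. Let $\mathfrak M$ be the real algebra of smooth functions $A(x)=\sum_{k\in\mathbb Z}A_kx^k$ on $\mathbb T$ with coefficients $A_k\in\mathbb R^{d\times d}$. We call these functions *symbols*. Write $A^*$ for the pointwise conjugate transpose, and set
$$
\tau(A)=\frac1d\int\operatorname{tr}A(x)\,dx,\qquad\langle A,B\rangle=\tau(A^*B),\qquad\|A\|_2^2=\langle A,A\rangle .
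$$
For functions of two variables, the same notation integrates over both.

Split $u\in\mathbb R^M$ into consecutive blocks $u_i\in\mathbb R^d$. A symbol acts as the block-circulant matrix $(Au)_i=\sum_kA_ku_{i+k}$, which we denote by the same letter. This action respects products and sends $A^*$ to $A^T$. The matrix has norm at most $\max_x\|A(x)\|$ and normalized trace $\tau(A)+O(1/M)$.

Likewise, $P_r$ has the $1\times d$ symbol $P_r(x)[\alpha]=\sum_kp_r[dk+\alpha]x^k$. The *polyphase matrix* of the kernel and its two marginals are
$$
F(x,y)=\frac1{\sqrt d}\sum_rP_r(x)^*Q_r(y),\qquad\Omega_1(x)=\int FF^*\,dy,\qquad\Omega_2(y)=\int F^*F\,dx .
$$

**Assumption 3.1 (No Blind Frequency).** *$\Omega_1$ and $\Omega_2$ are positive definite at every point of $\mathbb T$.*

As a matrix, $\Omega_1$ is the sum of copies of $\Phi\Phi^T/d$ placed along the diagonal at spacing $d$, and similarly for $\Omega_2$. Hence Asm. 3.1 holds for every nonsingular kernel with $\phi\ge d$.

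**Definition 3.1 (Symmetry Classes).** *A symmetry is a pair $(A,B)\in\mathfrak M^2$ with $A(x)F(x,y)=F(x,y)B(y)$. It is trivial if it is a real multiple of $(I,I)$, and orthogonal if $A^*A=B^*B=I$. The kernel is of*

- *class I if it has a nontrivial orthogonal symmetry;*
- *class II if it has nontrivial symmetries, none of them orthogonal;*
- *class III if all its symmetries are trivial.*

At every image size, a symmetry satisfies
$$
\mathsf D(A^TZ)=\mathsf D(ZB^T)\ \text{ for all }Z,\qquad\text{that is,}\qquad A\Phi_{ij}=\Phi_{ij}B\ \text{ for all }i,j. \tag{3.1}
$$
It is thus a vertical filter and a horizontal filter that the sensor cannot tell apart.

### 3.2 Recoverability in Single-Image HSR

**Theorem 3.1.** *There are $c,C>0$ such that the following holds in Def. 2.1 whenever $1\le L\le cM$.*

1. *In class I, for $G=I$, every estimator has $\operatorname{err}\ge c$ with probability at least $1/3$.*
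2. *In class II, for $G=I$, every estimator has $\operatorname{err}\ge c\sqrt{L/M}$ with probability at least $1/3$. Under Asm. 3.1, with probability at least $1-e^{-10L}$, the convex program (4.3) with $\mu=0$ has $\operatorname{err}\le C\sqrt{L/M}$ for all $G\neq0$ simultaneously.*
3. *In class III, under Asm. 3.1, with probability at least $1-e^{-cM}$, the same program has $Z$ as its unique solution for all $G$ simultaneously.*

The proof is given in the supplemental material. The linear range of $L$ has the right order for exact recovery, since a band has $L(2M-L)$ parameters and its degraded version has $M^2/d^2$ entries.

A uniqueness analysis cannot separate class II from class I. In class II, a continuum of scenes of the same rank fits the HSI exactly. However, moving along this continuum distorts the second-order statistics of the factors, and this locates the true scene to within $\sqrt{L/M}$.

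## 4 A Convex Solution for Single-Image HSR

### 4.1 A Kernel-Adapted Nuclear Norm

Under Asm. 3.1, put $\Gamma_i=\Omega_i^{1/2}$ and define positive definite symbols by
$$
W_1^2=\Gamma_1+\int F\,\Gamma_2^{-1}F^*\,dy,\qquad W_2^2=\Gamma_2+\int F^*\Gamma_1^{-1}F\,dx. \tag{4.1}
$$
Our regularizer is $\|Z\|_W=\|W_1ZW_2\|_*$.

These weights are explained by a second Kronecker decomposition. Let $A\boxtimes B$ denote an elementary tensor in the algebraic tensor product of $\mathfrak M$ with itself. It acts on images by $Z\mapsto AZB^T$. We give tensors the product inner product. Then $\mathsf D^*\mathsf D$ is the action of
$$
\mathsf g=\sum_{r,s}P_r^*P_s\boxtimes Q_r^*Q_s .
$$
Define
$$
\mathsf y=(W_1^{-1}\boxtimes W_2^{-1})\;\mathsf g\;(\Gamma_1^{-1}\boxtimes I+I\boxtimes\Gamma_2^{-1}). \tag{4.2}
$$

**Proposition 4.1.** *Suppose that Asm. 3.1 holds and the kernel is not of class I. Scale $\Phi$ so that $\tau(\Gamma_1)+\tau(\Gamma_2)=1$. Then there is a finite expansion*
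$$
\mathsf y=W_1\boxtimes W_2+\sum_k\lambda_k\,A_k\boxtimes B_k,\qquad0\le\lambda_k\le\lambda<1,
$$
*in which $\{W_1,A_1,A_2,\dots\}$ and $\{W_2,B_1,B_2,\dots\}$ are orthonormal.*

The proof, in the supplemental material, rests on a sum-of-squares identity. The gap $1-\lambda$ makes $\mathsf y(UV^T)$ an approximate dual certificate at every image size.

### 4.2 The Proposed Program

For $\mu>0$, each band is estimated by
$$
\hat Z\in\operatorname*{argmin}_{Z'}\ \tfrac12\|\mathsf D(Z')-X\|_F^2+\mu\|Z'\|_W . \tag{4.3}
$$
For $\mu=0$, this means minimizing $\|Z'\|_W$ subject to $\mathsf D(Z')=X$. The rank $L$ is not an input.

**Theorem 4.1.** *Suppose that Asm. 3.1 holds, that $U,V$ are as in Def. 2.1, and that $C\sqrt{L/M}\le\epsilon\le c$. With probability at least $1-e^{-c\epsilon^2M}$, the following holds simultaneously for every $Z_0=UGV^T$, every image $Z$, every noise matrix $N$, and every solution $\hat Z$ of (4.3) with $X=\mathsf D(Z)+N$.*

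1. *In class II, if $\mu\ge C\|N\|/\epsilon$, then*
$$
\|\hat Z-Z\|_*\le C\epsilon\|Z_0\|_*+\frac C\epsilon\big(\mu L+\|Z-Z_0\|_*\big).
$$
2. *In class III, if $\mu\ge C\|N\|$, then*
$$
\|\hat Z-Z\|_*\le C\big(\mu L+\|Z-Z_0\|_*\big).
$$

If $N$ has independent $\mathcal N(0,\sigma^2)$ entries, then $\|N\|\le3\sigma\sqrt m$ with probability at least $1-e^{-m/2}$. In class III, the choice $\mu=C\sigma\sqrt m$ therefore recovers $Z=Z_0$ with error at most $C\sigma L\sqrt M$. This order cannot be improved.

**Proposition 4.2.** *For any kernel, let $X=\mathsf D(UV^T)+N$, where $N$ is such a Gaussian matrix, independent of $U,V$. If $1\le L\le cM$ and $0<\sigma\le M^{-1/2}$, then every estimator has $\|\hat Z-UV^T\|_*\ge c\sigma L\sqrt M$ with probability at least $1/3$.*

Both results are proved in the supplemental material. Remark 7.1 there shows that Thm. 4.1 is false for the unweighted nuclear norm.

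### 4.3 Complexity and Convergence

The weights require $O(R^2)$ scalar integrals and $O(m)$ operations on $d\times d$ matrices. In the variable $W_1Z'W_2$, problem (4.3) is an ordinary nuclear-norm program. For $\mu>0$, proximal gradient descent converges to a global minimizer, with one singular-value decomposition of cost $O(M^3)$ per iteration. For $\mu=0$, the problem is a semidefinite program of size $2M$ [8].

## 5 Study of Gaussian Kernels

### 5.1 HSR with IGK

Every separable kernel is of class I. In this case $F=d^{-1/2}P_1^*Q_1$. Divide the polynomial row vector $P_1$ by the greatest common divisor of its entries to obtain $\tilde P$, which has no zero on $\mathbb T$. Then $\Pi=\tilde P^*\tilde P/(\tilde P\tilde P^*)$ is a rank-one projection in $\mathfrak M$, and $(2\Pi-I,I)$ is a nontrivial orthogonal symmetry.

### 5.2 HSR with AGK

**Theorem 5.1.** *Let $\Phi$ be a tilted AGK of size $\phi\times\phi$. It satisfies Asm. 3.1 whenever $\phi\ge d$. Moreover:*

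1. *If $\phi\le d$, it is of class I.*
2. *If $d<\phi<2d$, it is of class II.*
3. *If $\phi\ge2d$, it is of class II or III. It is of class III whenever the entries of $\Lambda$ are algebraic numbers. For every tilted $\Lambda$, the AGK with matrix $t\Lambda$ is of class III for all but finitely many $t>0$.*

*In addition, for $\phi\ge2d$, almost every kernel in $\mathbb R^{\phi\times\phi}$ is nonsingular and of class III.*

The four $9\times9$ AGKs of [1] have distinct rational eigenvalues and rotation angles $k\pi/16$ for $k=1,\dots,4$. They are therefore tilted, with algebraic $\Lambda$. Table 1 lists the consequences. The simulations in [1] use $d=8$.

**Table 1.** Optimal noiseless error for the $9\times9$ kernels of [1], in the sense of Thm. 3.1.

| Kernel | Downsampling factor | Class | Order of the relative error |
|---|---|---|---|
| IGK | $d\ge2$ | I | $1$ |
| AGK 1–4 | $d\ge9$ | I | $1$ |
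| AGK 1–4 | $5\le d\le8$ | II | $\sqrt{L/M}$ |
| AGK 1–4 | $2\le d\le4$ | III | $0$ |

## 6 Conclusion

For randomly oriented low-rank scenes and known kernels with no blind frequency, the symmetries of the kernel determine the best accuracy attainable from the HSI alone. A single weighted nuclear norm attains this accuracy up to a constant. For Gaussian blurring, any tilt and any overlap of neighboring footprints make the noiseless error vanish as $L/M\to0$.

These are statements about rates in the nuclear norm. We have not evaluated the constants, which may be poor for nearly separable kernels, and we make no claim about natural images of a particular size. The upper bounds do not cover unknown kernels or kernels with isolated blind frequencies.

## 7 Supplemental Material

### 7.1 Two Preliminary Lemmas

Fix a finite-dimensional subspace $\mathfrak F\subset\mathfrak M$ containing $I$, with orthonormal basis $E_1,\dots,E_n$. In each application, $\mathfrak F$ depends only on $\Phi$ and $d$. Put
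$$
\mathbf U=[E_1U,\dots,E_nU],\qquad\mathbf V=[E_1V,\dots,E_nV].
$$
We call $U$ *$\epsilon$-spread* if $\|\mathbf U^T\mathbf U-I\|\le\epsilon$. If $A\in\mathfrak F$ has coordinate vector $a$, then $AU=\mathbf U(a\otimes I)$. An $\epsilon$-spread $U$ therefore satisfies
$$
\|U^TA^TBU-\langle A,B\rangle I\|\le\epsilon\|A\|_2\|B\|_2\qquad(A,B\in\mathfrak F). \tag{7.1}
$$
For a tensor $\mathsf t=\sum_{k,l}t[k,l]\,E_k\boxtimes E_l$, we have
$$
\mathsf t(UGV^T)=\mathbf U\,(t\otimes G)\,\mathbf V^T. \tag{7.2}
$$

**Lemma 7.1.** *If $C\sqrt{L/M}\le\epsilon\le1$, the factors of Def. 2.1 are both $\epsilon$-spread with probability at least $1-e^{-c\epsilon^2M}$.*

*Proof.* The Hanson–Wright inequality [17] states that, for a standard Gaussian vector $g$ and a square matrix $J$,
$$
\mathbb P\big(|g^TJg-\operatorname{tr}J|>s\big)\le2\exp\!\big(-c\min\{s^2/\|J\|_F^2,\ s/\|J\|\}\big).
$$
Let $E=E_k^TE_l$, and let $a,b\in\mathbb R^L$ be unit vectors. Then $a^TU^TEUb$ is such a quadratic form, with $J=(ab^T\otimes E)/M$. Here $\|J\|$ and $\|J\|_F^2$ are at most $C/M$, and $\operatorname{tr}J=(\delta_{kl}+O(1/M))\,a^Tb$.

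Take a union bound over $a,b$ in a $1/4$-net of the sphere, which has at most $9^L$ points. Each block of $\mathbf U^T\mathbf U-I$ then has norm at most $\epsilon/n$, except with probability $2\cdot81^Le^{-c\epsilon^2M}$. A union bound over the blocks of both factors finishes the proof. ∎

**Lemma 7.2.** *Fix linearly independent tensors $\mathsf t_1,\dots,\mathsf t_p\in\mathfrak F\boxtimes\mathfrak F$. If $U,V$ are $\frac12$-spread, then for all $G_1,\dots,G_p$,*
$$
c\sum_j\|G_j\|_*\le\Big\|\sum_j\mathsf t_j(UG_jV^T)\Big\|_*\le C\sum_j\|G_j\|_* ,
$$
*where the constants depend only on $\mathfrak F$ and the tensors.*

*Proof.* By (7.2), the middle quantity is within a factor of two of $\|\sum_jt_j\otimes G_j\|_*$. This gives the upper bound. By linear independence, each $G_j$ is a fixed linear combination of the blocks of $\sum_jt_j\otimes G_j$. The nuclear norm of a block is at most that of the whole matrix, which gives the lower bound. ∎

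### 7.2 Proof of Prop. 4.1

Put $H_1=\Gamma_1^{-1}F$ and $H_2=\Gamma_2^{-1}F^*$, so that
$$
\int H_1H_1^*\,dy=I,\qquad\int H_2H_2^*\,dx=I. \tag{7.3}
$$
Below, $A$ is a function of $x$ and $B$ is a function of $y$. Define
$$
\mathfrak N=\{(A,B)\in\mathfrak M^2:\ AH_1=H_1B,\ \ BH_2=H_2A\}.
$$
The next lemma adapts standard arguments on fixed points of completely positive maps and on conditional expectations [14]–[16].

**Lemma 7.3.** *If $\mathfrak N\ne\mathbb R(I,I)$, the kernel is of class I.*

*Proof.* The space $\mathfrak N$ is a unital algebra under componentwise multiplication. For $(A,B)\in\mathfrak N$, (7.3) gives $A=\int H_1BH_1^*\,dy$. Thus $A$ lies in the span of the symbols $\Gamma_1^{-1}P_r^*P_s\Gamma_1^{-1}$. A similar statement holds for $B$, so $\mathfrak N$ is finite-dimensional.

*Step 1: $\mathfrak N$ is closed under adjoints.* For $(A,B)\in\mathfrak N$,
$$
\langle\Gamma_1A^*H_1,\Gamma_1H_1B^*\rangle=\langle\Gamma_1A^*AH_1,\Gamma_1H_1\rangle=\tau(A\Omega_1A^*).
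$$
Expanding the square therefore gives
$$
\|\Gamma_1(A^*H_1-H_1B^*)\|_2^2=\tau(B\Omega_2B^*)-\tau(A\Omega_1A^*).
$$
By the same calculation, $\|\Gamma_2(B^*H_2-H_2A^*)\|_2^2$ is the negative of this number. Both squares vanish, so $(A^*,B^*)\in\mathfrak N$.

*Step 2: $\mathfrak N$ is invariant under conjugation by $\Gamma=(\Gamma_1,\Gamma_2)$.* The defining relations of $\mathfrak N$ read
$$
\Gamma_1A\Gamma_1^{-1}F=FB,\qquad\Gamma_2B\Gamma_2^{-1}F^*=F^*A. \tag{7.4}
$$
Apply them to $(A^*,B^*)$ and take adjoints. We obtain $BF^*=F^*\Gamma_1^{-1}A\Gamma_1$ and $AF=F\Gamma_2^{-1}B\Gamma_2$. These are the relations (7.4) for the pair $(\Gamma_1^{-1}A\Gamma_1,\Gamma_2^{-1}B\Gamma_2)$. Hence $z'=\Gamma^{-1}z\Gamma$ belongs to $\mathfrak N$ for every $z\in\mathfrak N$.

*Step 3: a nonscalar element of $\mathfrak N$ commutes with $\Gamma$.* Since $\mathfrak N$ is a $*$-algebra, the orthogonal projection of $\mathfrak M^2$ onto $\mathfrak N$ commutes with left and right multiplication by elements of $\mathfrak N$. Let $h$ be the projection of $\Gamma$. For nonzero $z\in\mathfrak N$, we have $\langle z,hz\rangle=\langle z,\Gamma z\rangle>0$, so $h$ is invertible in $\mathfrak N$.

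Projecting the identity $z\Gamma=\Gamma z'$ gives $zh=hz'$. Taking $z=h$ shows that $h$ commutes with $\Gamma$. This proves the claim if $h$ is not scalar. If $h$ is scalar, then $z'=z$ for every $z\in\mathfrak N$, which also proves it.

*Step 4: an orthogonal symmetry.* The elements of $\mathfrak N$ that commute with $\Gamma$ form a finite-dimensional $*$-algebra of dimension greater than one. By (7.4), they are symmetries. If this algebra contains a nonzero skew-adjoint $z$, then $e^{tz}$ is orthogonal and nontrivial for small $t\ne0$. Otherwise it contains a nonscalar self-adjoint element. This element has a nontrivial spectral projection $\pi$ in the algebra, and $1-2\pi$ is orthogonal and nontrivial. ∎

*Proof of Prop. 4.1.* Since $\tau$ is real on $\mathfrak M$, expanding $F$ gives
$$
\langle A\boxtimes B,\ \mathsf g\,(A'\boxtimes B')\rangle=\sum_{r,s}\tau(A^*P_r^*P_sA')\,\tau(B^*Q_r^*Q_sB')=\langle A^*FB,\ A'^*FB'\rangle. \tag{7.5}
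$$
By (4.2) and (7.5),
$$
\begin{aligned}
\langle W_1A\boxtimes W_2B,\ \mathsf y\rangle&=\langle A^*FB,\ H_1+H_2^*\rangle\\
&=\langle\Gamma_1^{1/2}H_1B,\ \Gamma_1^{1/2}AH_1\rangle+\langle\Gamma_2^{1/2}H_2A,\ \Gamma_2^{1/2}BH_2\rangle .
\end{aligned}
$$
By (4.1) and (7.3),
$$
\|W_1A\|_2^2=\|\Gamma_1^{1/2}AH_1\|_2^2+\|\Gamma_2^{1/2}H_2A\|_2^2,
$$
and similarly for $\|W_2B\|_2^2$. Together these give the identity
$$
\begin{aligned}
&\|W_1A\|_2^2+\|W_2B\|_2^2-2\langle W_1A\boxtimes W_2B,\ \mathsf y\rangle\\
&\qquad=\|\Gamma_1^{1/2}(AH_1-H_1B)\|_2^2+\|\Gamma_2^{1/2}(BH_2-H_2A)\|_2^2 .
\end{aligned}
$$
The right side is nonnegative and vanishes exactly on $\mathfrak N$. By Lemma 7.3, $\mathfrak N=\mathbb R(I,I)$. Moreover, $\|W_i\|_2^2=\tau(\Gamma_1)+\tau(\Gamma_2)=1$.

The finite-rank bilinear form defined by $\mathsf y$ therefore has the simple largest singular value $1$, with singular vectors $W_1$ and $W_2$. Its singular-value decomposition is the required expansion. ∎

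### 7.3 Proof of Thm. 4.1

Rescaling $\Phi$ affects only the constants, so we normalize it as in Prop. 4.1. Let $\mathfrak T$ be the span of the tensors
$$
\Omega_1^{-1}P_r^*P_s\boxtimes I\qquad\text{and}\qquad I\boxtimes\Omega_2^{-1}Q_r^*Q_s .
$$
Choose $\mathfrak F$ to contain $I$, $W_1$, $W_2$, and all $P_r^*P_s$ and $Q_r^*Q_s$. Enlarge it so that $\mathfrak F\boxtimes\mathfrak F$ contains $\mathsf y$, $\mathfrak T$, and $\mathsf g\mathfrak T$. By Lemma 7.1, we may assume that $U$ and $V$ are $\epsilon$-spread. The rest of the argument is deterministic.

**Lemma 7.4.** *In class III, for $\epsilon\le c$, every matrix $\Delta=JV^T+UK^T$ satisfies $\|\Delta\|_*\le C\|\mathsf D(\Delta)\|_*$.*

*Proof.* Since $U$ and $V$ are nearly orthonormal, we may choose the representation with $\|J\|_*+\|K\|_*\le C\|\Delta\|_*$, by taking $J=\Delta V(V^TV)^{-1}$. Put $\eta=\|\mathsf D(\Delta)\|_*+\epsilon\|\Delta\|_*$. We have
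$$
\mathsf g(\Delta)V=\sum_{r,s}P_r^TP_sJ\,(V^TQ_s^TQ_rV)+\sum_{r,s}P_r^TP_sU\,(K^TQ_s^TQ_rV).
$$
By (7.1), the first sum is within $C\epsilon\|J\|_*$ of $\Omega_1J$ in nuclear norm. Hence $J$ is within $C\eta$ of a matrix of the form $\sum_{r,s}\Omega_1^{-1}P_r^TP_sUG_{rs}$. The same argument applies to $K$. Thus, for a fixed basis $\{\mathsf t_j\}$ of $\mathfrak T$, there are matrices $G_j$ such that
$$
\|\Delta-\Delta_0\|_*\le C\eta,\qquad\Delta_0=\sum_j\mathsf t_j(UG_jV^T).
$$

The tensors $\mathsf g\mathsf t_j$ are linearly independent. Indeed, if $\mathsf g(A\boxtimes I+I\boxtimes B)=0$, then (7.5) gives $A^*F+FB=0$. The symmetry $(A^*,-B)$ is trivial, so $A\boxtimes I+I\boxtimes B=0$.

Two applications of Lemma 7.2 now give
$$
\|\Delta_0\|_*\le C\sum_j\|G_j\|_*\le C\|\mathsf g(\Delta_0)\|_*\le C\eta .
$$
Therefore $\|\Delta\|_*\le C\eta$, and the term $C\epsilon\|\Delta\|_*$ can be absorbed on the left. ∎

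**Lemma 7.5.** *Let $\epsilon\le c$ and $Z_0=UGV^T$. For any matrix $\Delta$, put $\delta=\sqrt L\,\|\mathsf D(\Delta)\|_F$. Then*
$$
\|Z_0+\Delta\|_W-\|Z_0\|_W\ \ge\
\begin{cases}
c\epsilon\|\Delta\|_*-C\epsilon^2\|Z_0\|_*-C\delta&\text{in class II},\\
c\|\Delta\|_*-C\delta&\text{in class III}.
\end{cases}
$$

*Proof.* The case $Z_0=0$ is clear. For an image $Z$, write $\tilde Z=W_1ZW_2$. The nuclear norms of $Z$ and $\tilde Z$ agree up to constant factors. Put $\tilde U=W_1U$ and $\tilde V=W_2V$.

*Normalization.* The thin singular-value decomposition of $\tilde Z_0$ has the form $(\tilde US_1)\Sigma(\tilde VS_2)^T$. By (7.1), the eigenvalues of $S_i^TS_i$ lie between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$. Hence $US_1$ and $VS_2$ are $3\epsilon$-spread. After renaming the factors and $\epsilon$, we may assume that $\tilde Z_0=\tilde U\Sigma\tilde V^T$ is itself the singular-value decomposition. The factors now have at most $L$ columns. Set $\Pi_1=\tilde U\tilde U^T$ and $\Pi_2=\tilde V\tilde V^T$.

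*The certificate.* For an orthogonal matrix $O$, let $Y_O=\mathsf y(UOV^T)$. By (4.2),
$$
|\langle Y_O,\tilde\Delta\rangle|=\big|\big\langle\mathsf D(\Gamma_1^{-1}UOV^T+UOV^T\Gamma_2^{-1}),\ \mathsf D(\Delta)\big\rangle\big|\le C\delta. \tag{7.6}
$$
By Prop. 4.1 and (7.2),
$$
Y_O=\tilde UO\tilde V^T+Y_O',\qquad Y_O'=\mathbf U(y'\otimes O)\mathbf V^T .
$$
Here $\|y'\|\le\lambda$, and the coordinate vectors $w_i$ of $W_i$ satisfy $w_1^Ty'=0$ and $y'w_2=0$. Consequently,
$$
\tilde U^TY_O'=(w_1^T\otimes I)(\mathbf U^T\mathbf U-I)(y'\otimes O)\mathbf V^T,
$$
and the same cancellation occurs on the right. With $\lambda'=(1+\lambda)/2$ and $\epsilon$ small, we obtain
$$
\|Y_O'\|\le\lambda',\qquad\|\tilde U^TY_O'\|,\ \|Y_O'\tilde V\|\le2\epsilon,\qquad\|\tilde U^TY_O'\tilde V\|\le\epsilon^2. \tag{7.7}
$$

*Class II.* Let $u,v$ be unit vectors, and put $\alpha=\|u-\Pi_1u\|$ and $\beta=\|v-\Pi_2v\|$. By (7.7),
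$$
\begin{aligned}
u^TY_Iv&\le(1+\epsilon^2)\sqrt{(1-\alpha^2)(1-\beta^2)}+2\epsilon(\alpha+\beta)+\lambda'\alpha\beta\\
&\le1+\epsilon^2+2\epsilon(\alpha+\beta)-\tfrac{1-\lambda'}2(\alpha^2+\beta^2)\\
&\le1+C\epsilon^2-\epsilon(\alpha+\beta).
\end{aligned}
$$
Also, $\|uv^T-\Pi_1uv^T\Pi_2\|_*\le\alpha+\beta$. Put $\Delta'=\tilde\Delta-\Pi_1\tilde\Delta\Pi_2$. Summing over the singular-value decomposition of $\tilde Z_0+\tilde\Delta$ gives
$$
\langle Y_I,\tilde Z_0+\tilde\Delta\rangle\le(1+C\epsilon^2)\|Z_0+\Delta\|_W-\epsilon\|\Delta'\|_* .
$$
By (7.6) and (7.7), the left side is at least $(1-\epsilon^2)\|Z_0\|_W-C\delta$. Hence
$$
\|Z_0+\Delta\|_W-\|Z_0\|_W\ge\epsilon\|\Delta'\|_*-C\epsilon^2\big(\|Z_0\|_*+\|\Delta\|_*\big)-C\delta. \tag{7.8}
$$
Next, write $\Pi_1\tilde\Delta\Pi_2=\tilde UJ\tilde V^T$, and choose an orthogonal $O$ with $\langle O,J\rangle=\|J\|_*$. Then
$$
C\delta\ge\langle Y_O,\tilde\Delta\rangle\ge(1-\epsilon^2)\|J\|_*-2\|\Delta'\|_* .
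$$
It follows that $\|\Delta\|_*\le C(\|\Delta'\|_*+\delta)$. Substituting this in (7.8) proves the first inequality for small $\epsilon$.

*Class III.* Write $\Delta=\Delta_\parallel+\Delta_\perp$, where $\tilde\Delta_\perp=(I-\Pi_1)\tilde\Delta(I-\Pi_2)$. The subgradient inequality for the nuclear norm, together with (7.6) and (7.7), gives
$$
\begin{aligned}
\|Z_0+\Delta\|_W-\|Z_0\|_W&\ge\langle\tilde U\tilde V^T,\tilde\Delta\rangle+\|\tilde\Delta_\perp\|_*\\
&\ge(1-\lambda')\|\tilde\Delta_\perp\|_*-4\epsilon\|\tilde\Delta\|_*-C\delta.
\end{aligned}\tag{7.9}
$$
The matrix $\Delta_\parallel$ has the form required in Lemma 7.4, and $\mathsf D(\Delta_\parallel)$ has rank at most $2RL$. Pairing $\mathsf D(\Delta_\parallel)=\mathsf D(\Delta)-\mathsf D(\Delta_\perp)$ with the partial isometry in its polar decomposition gives
$$
\|\mathsf D(\Delta_\parallel)\|_*\le\sqrt{2R}\,\delta+C\|\Delta_\perp\|_* .
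$$
Lemma 7.4 now yields $\|\Delta\|_*\le C(\|\Delta_\perp\|_*+\delta)$. Substituting this in (7.9) proves the second inequality for small $\epsilon$. ∎

*Proof of Thm. 4.1.* Put $\Delta=\hat Z-Z$. The triangle inequality gives
$$
\|\hat Z\|_W-\|Z\|_W\ge\|Z_0+\Delta\|_W-\|Z_0\|_W-2\|Z-Z_0\|_W. \tag{7.10}
$$
If $\mu=0$, then $N=0$ and $\mathsf D(\Delta)=0$. The left side of (7.10) is then nonpositive, and Lemma 7.5 gives both claims.

If $\mu>0$, comparing the objective values at $\hat Z$ and $Z$ gives
$$
\tfrac12\|\mathsf D(\Delta)\|_F^2+\mu\big(\|\hat Z\|_W-\|Z\|_W\big)\le\langle N,\mathsf D(\Delta)\rangle\le C\|N\|\,\|\Delta\|_* .
$$
Insert (7.10) and Lemma 7.5, and use $C\mu\delta\le\frac12\|\mathsf D(\Delta)\|_F^2+\frac12C^2\mu^2L$. In class II this gives
$$
(c\epsilon\mu-C\|N\|)\,\|\Delta\|_*\le C\mu\big(\epsilon^2\|Z_0\|_*+\mu L+\|Z-Z_0\|_*\big).
$$
In class III it gives
$$
(c\mu-C\|N\|)\,\|\Delta\|_*\le C\mu\big(\mu L+\|Z-Z_0\|_*\big).
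$$
The assumed lower bounds on $\mu$ complete the proof. ∎

### 7.4 Proofs of Thm. 3.1 and Prop. 4.2

The upper bounds in Thm. 3.1 follow from Thm. 4.1 with $Z=Z_0$, $N=0$, and $\mu=0$. Take $\epsilon$ to be a large multiple of $\sqrt{L/M}$ in class II and a small constant in class III.

For the lower bounds, we use a version of Fano's method [18].

**Lemma 7.6.** *For $p\ge L$, there are at least $e^{8pL}$ matrices in $\mathbb R^{p\times L}$ of spectral norm at most $4$ whose pairwise nuclear distances are at least $cL$.*

*Proof.* A matrix with independent $\mathcal N(0,1/p)$ entries has expected spectral norm at most $2$. Its norm is therefore at most $4$ with probability at least $1/2$. By the lower-tail bound for the chi-squared law, it lies in any given Frobenius ball of radius $s\sqrt L$, with $s<1$, with probability at most $(\sqrt e\,s)^{pL}$.

Take $s=e^{-10}$. A maximal $s\sqrt L$-separated subset of the spectral ball of radius $4$ then has at least $e^{8pL}$ elements. Finally, use $\|T\|_*\ge\|T\|_F^2/\|T\|$. ∎

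*The common argument.* Let $\omega$ denote $(U,V)$, or $(U,V,N)$ in the noisy case. Write $\mathbb P$ for its law, and put $Z(\omega)=UV^T$. Take $\mathfrak F$ to contain the components of the symmetry used below, if any, and their adjoints. Let $\mathcal E$ be the event that both factors are $\frac12$-spread. For $1\le L\le cM$, Lemma 7.1 gives $\mathbb P(\mathcal E)\ge5/6$. On $\mathcal E$, we have $\|Z\|_*\le2L$.

Suppose that $g_1,\dots,g_J$ are invertible linear or affine maps of $\omega$ that preserve $X$, and that
$$
\|Z(g_k^{-1}g_j\omega)-Z(\omega)\|_*\ge2\rho\qquad(\omega\in\mathcal E,\ j\ne k). \tag{7.11}
$$
Let $\mathcal S\subset\mathcal E$ be the set on which a given estimator has absolute error less than $\rho$. The sets $g_j\mathcal S$ are disjoint. Otherwise, two points of $\mathcal S$ would have the same data and scenes at distance at least $2\rho$.

It suffices to prove that $\mathbb P(\mathcal S)\le1/2$, since then $\mathbb P(\mathcal E\setminus\mathcal S)\ge1/3$. Let $\mathbb Q_j$ be the law of $g_j^{-1}\omega$. By disjointness, $\mathbb Q_j(\mathcal S)\le1/J$ for some $j$. The data-processing inequality for the Kullback–Leibler divergence then gives
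$$
\mathbb P(\mathcal S)\log J\le\max_j\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_j)+\log2. \tag{7.12}
$$

*Class I.* Let $(A,B)$ be a nontrivial orthogonal symmetry. Take $g_1$ to be the identity and $g_2(U,V)=(A^TU,B^TV)$. By (3.1), $g_2$ preserves $X$. The tensor $A^*\boxtimes B^*-I\boxtimes I$ and its adjoint are nonzero, so Lemma 7.2 gives (7.11) with $\rho=cL$. Since $g_2$ also preserves $\mathbb P$, disjointness directly gives $\mathbb P(\mathcal S)\le1/2$.

*Class II.* Let $(A,B)$ be a nontrivial symmetry. For $T\in\mathbb R^{L\times L}$, let $g_T$ be the time-one map of the linear flow
$$
\dot U=A^TUT,\qquad\dot V=-BVT^T .
$$
The derivative of $UV^T$ along this flow is $\mathsf t(UTV^T)$, where $\mathsf t=A^*\boxtimes I-I\boxtimes B\ne0$. By (3.1), $\mathsf D$ annihilates this derivative, so $g_T$ preserves $X$.

Let $T_j$ be the matrices of Lemma 7.6 with $p=L$, multiplied by a small number $t>0$. Put $g_j=g_{T_j}$. On $\mathcal E$, expanding the exponentials gives
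$$
\big\|Z(g_k^{-1}g_j\omega)-Z(\omega)-\mathsf t\big(U(T_j-T_k)V^T\big)\big\|_*\le Ct^2L .
$$
By Lemma 7.2, (7.11) holds with $\rho=ctL$ for small $t$.

The laws $\mathbb P$ and $\mathbb Q_j$ are centered Gaussians in dimension $2ML$. The eigenvalues of one covariance relative to the other are $1+O(t)$, so $\mathrm{KL}(\mathbb P\|\mathbb Q_j)\le CMLt^2$. This is at most $L^2$ for $t=c\sqrt{L/M}$. Since $\log J\ge8L^2$, (7.12) gives $\mathbb P(\mathcal S)\le1/4$. This completes the proof of Thm. 3.1.

*Gaussian noise.* Let $T_j$ be the matrices of Lemma 7.6 with $p=M$, multiplied by $t$. Put
$$
g_j(U,V,N)=\big(U+T_j,\ V,\ N-\mathsf D(T_jV^T)\big).
$$
These maps preserve $X$ and satisfy (7.11) with $\rho=ctL$. Since $M\le\sigma^{-2}$,
$$
\mathrm{KL}(\mathbb P\|\mathbb Q_j)=\frac M2\|T_j\|_F^2+\frac{\mathbb E\|\mathsf D(T_jV^T)\|_F^2}{2\sigma^2}\le\frac{Ct^2L}{\sigma^2}.
$$
This is at most $ML$ for $t=c\sigma\sqrt M$. Again (7.12) gives $\mathbb P(\mathcal S)\le1/4$, which proves Prop. 4.2. ∎

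### 7.5 Proof of Thm. 5.1

For strictly increasing real sequences $(x_i)$ and $(y_j)$, all minors of $(e^{x_iy_j})$ are positive [19]. A tilted AGK has this form up to positive diagonal scalings and a possible reversal of the columns. Its minors of any given order are therefore nonzero and have the same sign.

In particular, $\Phi$ is nonsingular, which gives Asm. 3.1 for $\phi\ge d$. By the Cauchy–Binet formula, all minors of $\Phi\Phi^T$ are positive.

**Lemma 7.7.** *Let $T$ be a symmetric matrix with all minors positive. Let $K=K'\oplus K''$ be orthogonal, with blocks of sizes $n_1,n_2\ge1$. If $KT=TK$, then $K=\pm I$.*

*Proof.* We use the Gantmacher–Krein method of compound matrices [19]. By Perron's theorem, each exterior power $\wedge^kT$ has a simple largest eigenvalue with a positive eigenvector $w_k$. It follows that $T$ has simple eigenvalues. If $f_1,f_2,\dots$ are its eigenvectors in decreasing order of eigenvalue, then $w_k$ is proportional to $f_1\wedge\dots\wedge f_k$.

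Since $K$ commutes with $T$, we have $(\wedge^kK)w_k=s_kw_k$ with $s_k=\pm1$ and $s_0=1$. Consequently, $Kf_{k+1}=(s_{k+1}/s_k)f_{k+1}$.

The matrices $K'$ and $K''$ commute with the two diagonal blocks of $T$. They likewise give positive vectors $w_a',w_b''$ and signs $s_a',s_b''$. The vector $w_a'\wedge w_b''$ is nonzero and nonnegative, so it is not orthogonal to $w_{a+b}$. Both are eigenvectors of the orthogonal matrix $\wedge^{a+b}K$, and hence
$$
s_{a+b}=s_a's_b''\qquad(0\le a\le n_1,\ 0\le b\le n_2).
$$
For each $a<n_1$, the ratio $s_{k+1}/s_k$ is thus constant on $a\le k\le a+n_2$. These intervals overlap and cover all $k<n_1+n_2$. All eigenvalues of $K$ are therefore equal. ∎

Now suppose that $\phi\ge2d$. Write $\phi=kd+e$ with $k\ge2$ and $0\le e<d$, and put $n=d-e$. Partition the indices into the intervals
$$
\mathcal I_i=[di,di+e)\quad(0\le i\le k),\qquad\mathcal J_i=[di+e,di+d)\quad(0\le i<k),
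$$
and set $\mathcal J_{-1}=\mathcal J_k=\emptyset$. Let $\mathfrak K$ be the space of $\phi\times\phi$ matrices $K$ such that:

- $K[a+d,a'+d]=K[a,a']$ whenever both entries exist;
- rows in $\mathcal J_i$ are supported on $\mathcal J_i$;
- rows in $\mathcal I_i$ are supported on $\mathcal J_{i-1}\cup\mathcal I_i\cup\mathcal J_i$.

This space has dimension $d^2$. Let $\Phi_t$ be the AGK with matrix $t\Lambda$. The next lemma uses a flat limit, a device familiar from radial-basis-function interpolation [20].

**Lemma 7.8.** *For small $t>0$, the only solutions of $K\Phi_t=\Phi_tK'^T$ with $K,K'\in\mathfrak K$ are the multiples of $(I,I)$.*

*Proof.* Put $\xi=\Lambda_{11}\bar a+\Lambda_{12}\bar b$. Then
$$
Y[a,b]:=\frac{(K\Phi_t)[a,b]}{\Phi_t[a,b]}=\sum_jK[a,a+j]\,\exp(-t\Lambda_{11}j^2/2)\,\exp(-tj\xi).
$$
For $a=di+\alpha$ with $0\le\alpha<d$, this has the form
$$
Y[a,b]=\begin{cases}f_\alpha(\xi),&a\in\mathcal J_i,\\ \mathbf 1_{i>0}f_\alpha^-(\xi)+f_\alpha(\xi)+\mathbf 1_{i<k}f_\alpha^+(\xi),&a\in\mathcal I_i.\end{cases} \tag{7.13}
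$$
Each function ranges freely over the span of $\exp(-tj\xi)$ for $\ell$ consecutive integers $j$, starting at some $j_0$. Here $\ell=e$ for $f_\alpha$ with $\alpha\in\mathcal I_0$, and $\ell=n$ for all the other functions. In each span, use the basis
$$
\exp(-tj_0\xi)\Big(\frac{1-\exp(-t\xi)}t\Big)^p,\qquad0\le p<\ell,
$$
which tends to the monomials $\xi^p$ as $t\to0$.

In these coordinates, $K\mapsto Y$ becomes a linear map $\Theta_t$ that extends continuously to $t=0$. The map $\Theta_0$ is given by (7.13) with polynomials of degree less than $\ell$. It is injective: each row determines its polynomial because $\Lambda_{12}\ne0$, and the rows with $i=0,1,k$ determine $f_\alpha^-,f_\alpha,f_\alpha^+$.

Define $\Theta_t'$ from $\Phi_tK'^T$ in the same way, exchanging $a$ and $b$. The dimension of the kernel of $[\Theta_t,-\Theta_t']$ is upper semicontinuous in $t$. It therefore suffices to show that an array $Y$ in the ranges of both $\Theta_0$ and $\Theta_0'$ is constant.

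The rows and columns of such an array are polynomials of degree less than $d$. Hence it extends to a polynomial $Y(a,b)$ of degree less than $d$ in each variable. The translation $v=(d,-d\Lambda_{11}/\Lambda_{12})$ preserves $\xi$. Put $\nabla Y=Y(\cdot+v)-Y$. By (7.13), for all real $b$,
$$
\nabla Y(a,b)=0\quad(a\in\mathcal J_0),\qquad\nabla Y(a,b)=f_a^-(\xi)\quad(a\in\mathcal I_0).
$$
Thus $\partial_b^n\nabla Y$ vanishes for $d$ values of $a$, and so it vanishes identically. The polynomial $\partial_b^nY$ is then constant along lines parallel to $v$. It is zero on the line $a=d-1$, since $d-1\in\mathcal J_0$. Therefore $\partial_b^nY=0$. Symmetrically, $\partial_a^nY=0$.

Now $\nabla Y$ has degree less than $n$ in $a$ and vanishes for the $n$ values in $\mathcal J_0$. Hence $Y$ is invariant under $v$. Symmetrically, it is invariant under $(-d\Lambda_{22}/\Lambda_{12},d)$. These two vectors are independent because $\det\Lambda\ne0$, so $Y$ is constant. ∎

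*Proof of Thm. 5.1.* If $\phi\le d$, then $F$ is a constant matrix. Take a singular-value decomposition $F=O_1\Sigma O_2^T$, and put $J=\operatorname{diag}(-1,1,\dots,1)$. Then $(O_1JO_1^T,O_2JO_2^T)$ is a nontrivial orthogonal symmetry. This proves part 1.

Let $\phi>d$, and let $(A,B)$ be a symmetry. By (3.1) and the nonsingularity of $\Phi$, both $A$ and $B^T$ preserve the coordinate subspace of each window $[di,di+\phi)$. Let $K$ and $K'$ be their restrictions to the first window. Then
$$
K\Phi=\Phi K'^T. \tag{7.14}
$$
A block-circulant matrix is determined by its first $d$ columns. Hence the symmetry is trivial if $K$ is scalar at every large image size.

Suppose that the symmetry is orthogonal. Then $K$ and $K'$ are orthogonal, so $K$ commutes with $\Phi\Phi^T$. It also preserves the coordinate subspace of $[d,\phi)$, which is the intersection of the first two windows. Being orthogonal, $K$ is therefore block diagonal. Lemma 7.7 gives $K=\pm I$, so the kernel is not of class I.

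If $d<\phi<2d$, the last column of $F$ does not depend on $y$, and its last row does not depend on $x$. Let $\Pi$ be the projection onto the last coordinate of $\mathbb R^d$. Then $(F\Pi,\Pi F)$ is a symmetry. It is nontrivial because $F\Pi$ is nonzero and has rank at most one. This proves part 2.

Finally, let $\phi\ge2d$. Since $A$ commutes with the shift by $d$, column $a+d$ of $K$ is the shift of column $a$. All these shifted columns must remain in the window. Hence columns in $\mathcal I_0$ are supported on $\mathcal I_0$, and columns in $\mathcal J_0$ are supported on $\mathcal I_0\cup\mathcal J_0\cup\mathcal I_1$. Thus $K\in\mathfrak K$, and likewise $K'\in\mathfrak K$.

Regard (7.14) as a linear system in $2d^2$ unknowns. Its minors are integer polynomials in the entries of $\Phi$. By Lemma 7.8, some minor $\psi$ of order $2d^2-1$ is nonzero at some $\Phi_t$. Every nonsingular kernel with $\psi(\Phi)\ne0$ is of class III, which proves the statement on almost every kernel. Moreover,
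$$
\psi(\Phi_t)=\sum_jz_j\exp(t\nu_j)
$$
is a nonempty finite sum. The $z_j$ are nonzero integers, and the distinct real numbers $\nu_j$ are rational combinations of the entries of $\Lambda$. By Rolle's theorem, such a sum has finitely many real zeros.

The Lindemann–Weierstrass theorem states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers [21]. Hence $\psi(\Phi_1)\ne0$ when $\Lambda$ is algebraic. This proves part 3. ∎

**Remark 7.1 (The Weights Are Needed).** Let $\Phi^{\mathrm{av}}$ be the $d\times d$ average kernel padded to size $\phi\ge2d$, and let $\mathsf R$ be upsampling by pixel replication. The corresponding degradation satisfies $\mathsf D^{\mathrm{av}}\mathsf R=I$ and $\mathsf R\mathsf D^{\mathrm{av}}(Z)=\Pi Z\Pi$, where $\Pi$ is a projection with $\tau(\Pi)=1/d$.

For $\Phi$ near $\Phi^{\mathrm{av}}$, the image $\mathsf R(\mathsf D\mathsf R)^{-1}\mathsf D(Z)$ fits the data. By a Neumann series, it is within $\|Z\|_*/8$ of $\Pi Z\Pi$, uniformly in $M$. For $Z=UGV^T$ with $\Pi\in\mathfrak F$ and $\epsilon$ small, (7.1) gives $\|\Pi Z\Pi\|_*\le\frac58\|Z\|_*$. Every unweighted minimizer therefore has nuclear norm at most $\frac34\|Z\|_*$, and so has relative error at least $1/4$. By Thm. 5.1, almost all these kernels are of class III.

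## References

[1] Y. Wang, W. Li, Y. Gui, Q. Du, and J. E. Fowler, "A generalized tensor formulation for hyperspectral image super-resolution under general spatial blurring," arXiv:2409.18731, 2024.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," *IEEE J. Sel. Topics Signal Process.*, vol. 15, 2021.

[5] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

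[6] J. Song, S. Shrestha, and X. Fu, "Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability," arXiv:2603.21510, 2026.

[7] G. Litterio, J.-D. Lizarazo-Ferro, P. Felzenszwalb, and R. Zia, "Super-resolution with structured motion," arXiv:2505.15961, 2025.

[8] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[9] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] S. Bhojanapalli and P. Jain, "Universal matrix completion," in *Proc. ICML*, 2014.

[12] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

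[13] R. Salakhutdinov and N. Srebro, "Collaborative filtering in a non-uniform world: Learning with the weighted trace norm," in *Proc. NIPS*, 2010.

[14] A. Frigerio, "Stationary states of quantum dynamical semigroups," *Commun. Math. Phys.*, vol. 63, 1978.

[15] M. Takesaki, "Conditional expectations in von Neumann algebras," *J. Funct. Anal.*, vol. 9, 1972.

[16] M. Koashi and N. Imoto, "Operations that do not disturb partially known quantum states," *Phys. Rev. A*, vol. 66, 2002.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] A. Pinkus, *Totally Positive Matrices*. Cambridge Univ. Press, 2010.

[20] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.

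[21] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975.
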